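\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}

\title{A One-Sided Proof of Linear Convergence\\ for Adaptive Distributed SVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Ramazanli, Nguyen, Pham, Reddi and P\'oczos for ASD-SVRG, a distributed method that selects workers by weights estimated from subsamples. The original argument controls every coordinate of every estimate from both sides, analyzes a method with exact weights, and then compares the two sampling distributions. We observe that once no weight is badly underestimated, the variance has a bound that is \emph{linear} in the estimates. A single scalar lower tail and a mean are then enough. The proof takes about a page and recovers the stated contraction factors. It also accounts for failed estimates. This requires the subsample sizes to grow logarithmically with the epoch length, a correction that we show to be necessary.
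\end{abstract}

\section{Introduction}

Suppose that $M$ workers jointly solve
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d}F(x):=\frac1M\sum_{m=1}^M F_m(x),
\qquad F_m(x)=\frac{1}{|S_m|}\sum_{j\in S_m}f_j(x),
\end{equation}
where worker $m$ owns the data $S_m$. With heterogeneous data, the Lipschitz constants $L_m$ of the gradients $\nabla F_m$ can be far apart, and one wants a rate governed by their average $\bar L$. The ASD-SVRG method of \citet{ramazanli} aims at this rate without knowing the individual constants. Each worker estimates from a subsample how far its gradient has moved, and $R$ workers are drawn in proportion to the estimates.

Their main result, Theorem~1, concerns a $\lambda$-strongly convex $F$. It says that, with probability $1-\delta$, an epoch of $T$ steps of size $\eta$ multiplies the expected optimality gap by at most
\begin{equation}\label{rho}
\rho=\frac{1}{\lambda T\eta\beta}+\frac{c\eta\bar L}{R\beta},
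\qquad\text{where}\quad \beta=1-\eta\Big(1+\frac cR\Big)\bar L .
\end{equation}
Their main text has $c=2+5\tau$, where $\tau$ is a relative estimation error that their proof sketch takes to be small. Their appendix has $c=8$ under an explicit sample size.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item First, we obtain both constants from one direct argument. It uses no coordinatewise concentration, no upper tail bound, no decomposition of a perturbed distribution and no preliminary analysis with exact weights. The only result we import is Hoeffding's on sampling real numbers without replacement.
\item Second, we give the phrase ``with probability $1-\delta$'' a precise meaning. The original proof treats all estimates as accurate. We bound the expected gap of the actual algorithm on an explicit event, and also conditionally on it.
\item Third, we correct the logarithm in the sample size. The dimension $d$ drops out of it, but $T$ has to enter: with the printed sizes, which do not depend on $T$, the statement is false.
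\end{itemize}

\section{Related Work}

\paragraph{Fixed Sampling:} SVRG and the telescoping argument that ends our proof are due to \citet{johnson}. \citet{xiao} obtained the dependence on $\bar L$ by sampling in proportion to known constants $L_m$. \citet{fareed} give a short recent account, which allows approximate scores comparable to the $L_m$. The weights of ASD-SVRG need not be comparable to the $L_m$ within an absolute factor, so these results do not give \eqref{rho}.

\paragraph{Adaptive Sampling:} \citet{shen} studied SVRG with adaptive probabilities computed from all component gradients. \citet{zhao} analyzed loopless SVRG for a general sequence of distributions, with an error term that compares their variances with that of fixed importance sampling. For the subsampled weights considered here, the only earlier proof we know is that of \citet{ramazanli}. We keep their separation of a step into mean and variance. The inequality in our Lemma~\ref{smooth} also occurs in their proof, where it comes from componentwise bounds and Cauchy--Schwarz.

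\paragraph{One-sided Control:} The principle that small probabilities are the dangerous ones underlies defensive importance sampling \citep{hesterberg}. Projecting a sampled gradient on its mean is the idea of the inner product test of \citet{bollapragada}. We use both ideas in the analysis alone, together with the standard device of stopping at the first failure.

\section{Preliminaries}

\paragraph{Notations:} Norms are Euclidean, and $\one_G$ is the indicator of an event $G$. We write $x^*$ for the minimizer of $F$ and $\Delta(x)=F(x)-F(x^*)$.

\paragraph{Problem Setup:} The $f_j$ are differentiable, each $F_m$ is convex with $L_m$-Lipschitz gradient, and $F$ is $\lambda$-strongly convex. In particular $\lambda\le\bar L=\frac1M\sum_mL_m$.

Given an iterate $x$ and a snapshot $y$, put $a_j=\nabla f_j(x)-\nabla f_j(y)$. The mean of these vectors over $S_m$ is $\mu_m=\nabla F_m(x)-\nabla F_m(y)$. Let $\wt\mu_m$ be their mean over a uniformly random subset of $S_m$ of size $n_m\ge1$. The true and estimated weights, and their averages, are
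\[
w_m=\|\mu_m\|,\qquad \wt w_m=\|\wt\mu_m\|,\qquad
W=\frac1M\sum_m w_m,\qquad \wt W=\frac1M\sum_m\wt w_m .
\]
The method draws $m_1,\dots,m_R$ independently with probabilities $p_m=\wt w_m/(M\wt W)$ and forms
\begin{equation}\label{direction}
v=\nabla F(y)+\frac1R\sum_{i=1}^R\frac{\mu_{m_i}}{Mp_{m_i}} .
\end{equation}
If $\wt W=0$, as happens when $x=y$, we set $v=\nabla F(y)$.

\paragraph{Motivation:} Fix $0\le\tau<1$, and call a step \emph{good} if $\wt w_m\ge(1-\tau)w_m$ for every $m$. Condition on the subsamples of a good step. Then $p_m>0$ whenever $\mu_m\ne0$, so $v$ has mean $\nabla F(x)$. The $R$ draws are independent and a variance is at most a second moment, so
\begin{equation}\label{key}
\E\big[\|v-\nabla F(x)\|^2\,\big|\,\text{subsamples}\big]
\le\frac1{RM^2}\sum_{m:\,w_m>0}\frac{w_m^2}{p_m}
=\frac{\wt W}{RM}\sum_{m:\,w_m>0}\frac{w_m^2}{\wt w_m}
\le\frac{W\,\wt W}{R(1-\tau)} .
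\end{equation}
(If $\wt W=0$ in a good step, then $W=0$ and $v=\nabla F(x)$.) The last expression is linear in the estimates, so overestimates matter only through $\E\wt W$.

\section{Theoretical Results}

We state two lemmas, recall the algorithm, and then give its rate. Complete proofs are in the appendix.

Fix a confidence parameter $\ell\ge\frac12$. Let $r_m$ be the radius of some ball containing $\{a_j:j\in S_m\}$. Our condition on the sample size is
\begin{equation}\label{size}
n_m\tau^2w_m^2\ge2\ell r_m^2\qquad\text{or}\qquad n_m=|S_m| .
\end{equation}
The first lemma supplies the two facts that \eqref{key} calls for.

\begin{lemma}\label{weights}
Under \eqref{size}, $\ \P\big(\wt w_m<(1-\tau)w_m\big)\le e^{-\ell}$ and $\ \E\wt w_m\le\sqrt{1+\tau^2}\,w_m$.
\end{lemma}

The second lemma brings in the average Lipschitz constant.

\begin{lemma}\label{smooth}
Let $A(x)=\frac1M\sum_m\|\nabla F_m(x)-\nabla F_m(x^*)\|$. Then $A(x)^2\le2\bar L\Delta(x)$ for all $x$.
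\end{lemma}

\subsection{Communication Algorithm}

\citet{ramazanli} generate $m_1,\dots,m_R$ by merging groups of workers along a tree. Each initial group of positive weight makes $R$ independent draws in proportion to its members' weights. When two groups merge, each of the $R$ positions independently takes its entry from one of them, chosen in proportion to total weight. The entries are then independent weighted draws from the union. By induction, the final entries have the law used in \eqref{direction}.

\subsection{Main Algorithm}

ASD-SVRG starts from a point $\bar x_0$. Epoch $k$ runs as follows.
\begin{enumerate}
\item Set $y=x_0=\bar x_{k-1}$ and compute $\nabla F(y)$.
\item For $t=1,\dots,T$, form $v$ by \eqref{direction} at $x=x_{t-1}$ with fresh subsamples, and set $x_t=x_{t-1}-\eta v$.
\item Set $\bar x_k=x_t$ for an independent uniform $t\in\{0,\dots,T-1\}$.
\end{enumerate}
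The sizes $n_m$ may depend on the past. Let $G_k$ be the event that all steps of the first $k$ epochs are good.

\begin{theorem}\label{main}
Let $c\ge2\sqrt{1+\tau^2}/(1-\tau)$, and let $\eta>0$ be small enough that $\beta>0$ in \eqref{rho}. Suppose that \eqref{size} holds for every worker at every step.
\begin{enumerate}
\item[(a)] Whatever the past, all steps of an epoch are good with probability at least $1-MTe^{-\ell}$. Moreover,
\[
\E[\Delta(\bar x_k)\one_{G_k}]\le\Big(\rho-\frac1T\Big)\,\E[\Delta(\bar x_{k-1})\one_{G_{k-1}}].
\]
\item[(b)] Let $0<\delta<1$ satisfy $\rho\delta\le1$, which is automatic if $\rho\le1$. If $\ell\ge\log(MT^2/\delta)$, then $\P(G_k\mid G_{k-1})\ge1-\delta$ and
\[
\E[F(\bar x_k)-F(x^*)\mid G_k]\le\rho\,\E[F(\bar x_{k-1})-F(x^*)\mid G_{k-1}].
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Average \eqref{key} using Lemma~\ref{weights}, and bound $W\le A(x)+A(y)$ using Lemma~\ref{smooth}. Then telescope $\|x_t-x^*\|^2$ up to the first step that is not good. The spare $1/T$ in (a) pays for the conditioning in (b). See Appendix~\ref{rates}.
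\end{proof}

The constants of \citet{ramazanli} follow by substitution. A sample size exceeding $|S_m|$ below means that all of $S_m$ is used.

\begin{corollary}\label{constants}
Theorem~\ref{main} applies in each of the following cases.
\begin{enumerate}
\item[(i)] $c=2+5\tau$, if $0<\tau\le\frac12$ and $n_m\ge\frac{\|b-a\|^2}{2\tau^2w_m^2}\,\ell$, where $a\le a_j\le b$ coordinatewise for $j\in S_m$.
\item[(ii)] $c=8$, if $n_m\ge\frac92K_m^2\ell$. Here $F_m$ is $\lambda_m$-strongly convex, $\nabla f_j$ is $l_j$-Lipschitz, and $K_m=\max_{j\in S_m}l_j/\lambda_m$.
\item[(iii)] $c=2$, if the weights are exact. In this case $G_k$ is certain.
\end{enumerate}
\end{corollary}

Cases (i) and (ii) are the two versions of their Theorem~1, where $\ell$ is printed as $\log(2d/\delta)$ and $\log(2dM/\delta)$ respectively. Case (iii) is their Lemma~4. For $\frac12<\tau<1$, using (i) at $\tau=\frac12$ gives a constant below $2+5\tau$ with at most four times the samples. For a whole run of $K$ epochs, (a) and Markov's inequality give
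\[
\P\big(\Delta(\bar x_K)>\epsilon\big)\le KMTe^{-\ell}+\rho^K\Delta(\bar x_0)/\epsilon .
\]

One may instead assume, as the original proof does, that the estimates always satisfy $|\wt w_m-w_m|\le\tau w_m$. Then every step is good, Lemma~\ref{weights} is not needed, and our proof applies with $1+\tau$ in place of $\sqrt{1+\tau^2}$. It gives the unconditional inequality with $c=2(1+\tau)/(1-\tau)$. This equals $8$ at their choice $\tau=\frac13$, and is at most $2+5\tau$ for $\tau\le\frac15$.

Part (a) holds for the printed values of $\ell$ too, but they do not make a long epoch likely to be good. The next statement, which is not used in the proof of the theorem, shows that no other choice of event can repair this.

\begin{proposition}\label{necessary}
Fix $c>0$ and $0<\delta<1$, and let $s=s(T)=o(\log T)$ be a positive integer. Take $d=R=1$, $M=2$, $|S_1|=|S_2|=2s$, $n_2=s$, $\bar x_0=1$ and $\eta=T^{-1/2}$. Let $f_j(x)=x^2/2$ on $S_1$, $f_j(x)=x^2$ on half of $S_2$, and $f_j=0$ on the other half. For all large $T$, every event $G$ with $\P(G)\ge1-\delta$ satisfies $\E[\Delta(\bar x_1)\one_G]>\rho\,\Delta(\bar x_0)$.
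\end{proposition}

In this example $K_2=2$, and $\|b-a\|/w_2=2$ whenever $x\ne y$, so both printed sample sizes are constant in $T$. Since $\E[\Delta(\bar x_1)]$ and $\E[\Delta(\bar x_1)\mid G]$ are at least $\E[\Delta(\bar x_1)\one_G]$, the printed statement fails under each of these readings.

\section{Conclusion}

The rate of ASD-SVRG rests on two properties of its weights: they are rarely much too small, and on average they are not much too large. Inequality \eqref{key} turns these into the variance bound that the usual SVRG recursion needs. The same proof therefore covers any other estimator of the weights that satisfies the conclusions of Lemma~\ref{weights}.

\appendix

\section{Proof of Lemma \ref{weights}}

We use the following consequences of Theorems 2 and 4 of \citet{hoeffding}. Let a finite list of reals have mean $\nu$ and variance $\sigma^2$, and lie in an interval of length $D>0$. If $X$ is the mean of $n$ entries drawn uniformly without replacement, then
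\[
\P(X\le\nu-h)\le e^{-2nh^2/D^2}\quad(h>0),\qquad \operatorname{Var}X\le\sigma^2/n .
\]

\begin{proof}
Drop the index $m$. If $n=|S|$ or $r=0$, the estimate is exact. Otherwise \eqref{size} forces $\tau w>0$. The numbers $\langle a_j,\mu/w\rangle$ have mean $w$ and lie in an interval of length $2r$. Their sample mean is $\langle\wt\mu,\mu/w\rangle\le\wt w$. Hence
\[
\P\big(\wt w<(1-\tau)w\big)\le e^{-n\tau^2w^2/(2r^2)}\le e^{-\ell}.
\]
The mean squared distance of the $a_j$ from $\mu$ is at most that from the center of the ball, hence at most $r^2$. Summing the variance bound over the coordinates gives
\[
(\E\wt w)^2\le\E\|\wt\mu\|^2=w^2+\E\|\wt\mu-\mu\|^2\le w^2+\frac{r^2}{n}\le(1+\tau^2)w^2,
\]
where the last step uses \eqref{size} and $2\ell\ge1$.
\end{proof}

\section{Proof of Lemma \ref{smooth}}

\begin{proof}
The functions $D_m(x)=F_m(x)-F_m(x^*)-\langle\nabla F_m(x^*),x-x^*\rangle$ are nonnegative, have $L_m$-Lipschitz gradients, and average to $\Delta$. Moving a distance $s\ge0$ from $x$ against $\nabla D_m(x)$ shows that
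\[
0\le D_m(x)-s\|\nabla D_m(x)\|+\tfrac12L_ms^2 .
\]
Use the same $s$ for all $m$ and average, to get $0\le\Delta(x)-sA(x)+\frac12\bar Ls^2$. Now take $s=A(x)/\bar L$.
\end{proof}

\section{Convergence Rates}\label{rates}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
The probability bound in (a) is Lemma~\ref{weights} and a union bound over the $MT$ estimates of an epoch.

\emph{One step.} Condition on everything before step $t$. Put $x=x_{t-1}$, and let $I_t$ be the indicator that step $t$ is good. The triangle inequality gives $W\le A(x)+A(y)$, so \eqref{key} and the two lemmas yield
\[
\E\big[I_t\|v-\nabla F(x)\|^2\big]\le\frac{W\,\E\wt W}{R(1-\tau)}\le\frac{cW^2}{2R}
\le\frac{2c\bar L}{R}\big(\Delta(x)+\Delta(y)\big).
\]
We also have $\|\nabla F(x)\|^2\le A(x)^2\le2\bar L\Delta(x)$, and strong convexity gives $\langle\nabla F(x),x-x^*\rangle\ge\Delta(x)+\frac\lambda2\|x-x^*\|^2$. Since $I_t$ is determined by the subsamples and $v$ is unbiased given good subsamples, $\E[I_t(v-\nabla F(x))]=0$. Therefore
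\begin{align}
\E\big[I_t\|x_t-x^*\|^2\big]
&\le\|x-\eta\nabla F(x)-x^*\|^2+\eta^2\,\E\big[I_t\|v-\nabla F(x)\|^2\big]\nonumber\\
&\le(1-\eta\lambda)\|x-x^*\|^2-2\eta\beta\Delta(x)+\frac{2c\eta^2\bar L}{R}\Delta(y).\label{step}
\end{align}

\emph{One epoch.} Now condition only on the history before epoch $k$. Let $J_t=I_1\cdots I_t$ and $J_0=1$. Multiply \eqref{step} by $J_{t-1}$, which is known before step $t$, take expectations, and sum over $t=1,\dots,T$. The terms $\E[J_t\|x_t-x^*\|^2]$ telescope, and discarding nonpositive terms on the right leaves
\[
2\eta\beta\sum_{t=0}^{T-1}\E[J_t\Delta(x_t)]\le(1-\eta\lambda)\|y-x^*\|^2+\frac{2c\eta^2\bar LT}{R}\Delta(y).
\]
Here $\eta\lambda\le\eta\bar L<1$, $\ \|y-x^*\|^2\le2\Delta(y)/\lambda$ and $J_T\le J_t$. Dividing by $2\eta\beta T$ gives
\[
\E[J_T\Delta(\bar x_k)]\le\Big(\frac{1-\eta\lambda}{\lambda T\eta\beta}+\frac{c\eta\bar L}{R\beta}\Big)\Delta(y)
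=\Big(\rho-\frac1{\beta T}\Big)\Delta(y)\le\Big(\rho-\frac1T\Big)\Delta(y).
\]
As $\one_{G_k}=\one_{G_{k-1}}J_T$, multiplying by $\one_{G_{k-1}}$ and taking expectations proves (a).

In (b), the probability bound gives $\P(G_k)\ge(1-\delta/T)\P(G_{k-1})$, and $\rho\delta\le1$ gives $\rho-1/T\le\rho(1-\delta/T)$. Divide the inequality in (a) by $\P(G_k)$.
\end{proof}

\subsection{Proof of Corollary \ref{constants}}

\begin{proof}
(i) The box lies in a ball of radius $r_m=\|b-a\|/2$, so \eqref{size} holds. For $\tau\le\frac12$,
\[
(2+5\tau)(1-\tau)=2+3\tau-5\tau^2\ge2+\tau^2\ge2\sqrt{1+\tau^2}.
\]
(ii) We have $\|a_j\|\le K_m\lambda_m\|x-y\|\le K_mw_m$. So \eqref{size} holds with $r_m=K_mw_m$ and $\tau=\frac23$, for which $2\sqrt{1+\tau^2}/(1-\tau)=2\sqrt{13}<8$.

\noindent(iii) Take $\tau=0$ and $n_m=|S_m|$.
\end{proof}

\section{Proof of Proposition \ref{necessary}}

\begin{proof}
Here $F_1=F_2=x^2/2$, so $\lambda=\bar L=1$ and $\rho=O(T^{-1/2})$. Worker 1 has an exact estimate for any $n_1$. If worker 2 samples $h$ copies of $x^2$ and $x\ne1$, then $p=(s,2h)/(s+2h)$. Thus
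\[
v=1+Z(x-1),\qquad Z=\frac1{2p_{m_1}}\in(0,2s],
\]
and the law of $Z$ does not depend on the past. At $x=1$ the same formula for $v$ holds with an independent copy of $Z$. Each worker with $p_m>0$ contributes $\frac12$ to the conditional mean of $Z$, so
\[
\theta:=\E Z=1-q/2\ge\tfrac12,\qquad\text{where}\quad q=\P(h=0)=\tbinom{2s}{s}^{-1}\ge4^{-s}.
\]
Let $z=1-1/\theta$. Then $|z|\ge q/2\ge T^{-o(1)}$. We show that the epoch settles near $z$ instead of $x^*=0$.

Put $e_t=x_t-z$. At step $t$ we have $v=Ze_{t-1}+1-Z/\theta$, which has conditional mean $\theta e_{t-1}$ and satisfies $v^2\le32s^2(1+e_{t-1}^2)$. For large $T$ we have $64s^2\eta\le1$, and so
\[
\E e_t^2\le(1-\eta/2)\,\E e_{t-1}^2+32s^2\eta^2 .
\]
Summing over $t$, with $e_0^2\le4$ and $\eta^2T=1$, gives $\E(\bar x_1-z)^2\le72s^2T^{-1/2}=o(z^2)$. Hence $|\bar x_1|\ge|z|/2$ with probability $1-o(1)$. Uniformly over events $G$ with $\P(G)\ge1-\delta$,
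\[
\E[\Delta(\bar x_1)\one_G]\ge(1-\delta-o(1))\,z^2/8\ge T^{-o(1)},
\]
which exceeds $\rho\,\Delta(\bar x_0)=O(T^{-1/2})$ for large $T$.
\end{proof}

\end{document}
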